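\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\urc}{\mathcal{U}_{r,c}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cmax}{\|C\|_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the $\tilde O(1/\epsilon)$ Iteration Bound\\ for Parallel Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport between two distributions on $n$ points, with costs in $[0,1]$, can be solved to additive error $\epsilon$ in $\tilde O(1/\epsilon)$ parallel depth and $\tilde O(n^2/\epsilon)$ work by a first-order method. Jambulapati, Sidford and Tian \cite{JST19} proved this using an extragradient scheme, an area-convex regularizer and an inner solver for proximal steps. We give a proof that uses none of the three. The algorithm is the row and column scaling iteration of Xie et al.\ \cite{XWWZ18} with one change: its warm start is capped at $1$. After $T$ iterations, the rounded average is a transport plan with error at most $(\log n+\frac12)/T$. The analysis rests on the inequality $\log s\le s-1$ and the convexity of $\log^2 s$ on $(0,e]$. The bound saves a logarithmic factor over \cite{JST19} and matches that of \cite{JT23}.
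\end{abstract}

\section{Introduction}

Optimal transport is a standard way to compare probability distributions in learning, vision and statistics. Large instances are usually solved approximately, by methods built from matrix-vector products, and the number of products needed has been studied closely \cite{Cut13,AWR17,DGK18,JST19,JT23}.

An instance consists of marginals $r,c$ in the probability simplex $\Delta^n$ and costs $C\in\R^{n\times n}_{\ge0}$ with largest entry $\cmax$. Its value is
\begin{equation}\label{eq:ot}
\opt=\min_{X\in\urc}\ip{C}{X},\qquad
\urc=\{X\in\R^{n\times n}_{\ge0}: X\1=r,\ X^\top\1=c\}.
\end{equation}
We seek an \emph{$\epsilon$-approximate plan}, meaning a matrix in $\urc$ of cost at most $\opt+\epsilon$. We assume $n\ge2$ and $0<\epsilon<\cmax$, since for $n=1$ or $\epsilon\ge\cmax$ the plan $rc^\top$ will do.

\subsection{Our Contributions}

We give a short, self-contained proof of the main theorem of \cite{JST19}, by a different algorithm. Each iteration multiplies the current matrix entrywise by $e^{-C/\cmax}$ and performs one warm-started Sinkhorn step. Averaging $\lceil(\log n+\frac12)\cmax/\epsilon\rceil$ iterates and rounding gives an $\epsilon$-approximate plan.

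The convergence proof adds two inequalities and telescopes. One says that relative entropy is nonnegative in each column (Lemma~\ref{lem:entropy}). The other is a tangent-line inequality in one variable (Lemma~\ref{lem:cap}). We also prove the rounding guarantee, so the argument depends on no cited result.

The rate itself is already known \cite{JT23}. Our contribution is the cap and the proof it allows. The proof uses the row and column structure of \eqref{eq:ot}. It covers the theorem of \cite{JST19} in full, but unlike the area-convex approach it does not treat general box-simplex games.

\subsection{Previous Work}

{\bf Optimal transport.} Sinkhorn iteration was popularized by \cite{Cut13}. For $\cmax=1$, it was shown to take nearly linear time in \cite{AWR17}, which also introduced the rounding we use, and to take $\tilde O(n^2/\epsilon^2)$ work in \cite{DGK18}. The first $\tilde O(n^2/\epsilon)$ bounds \cite{BJKS18,Qua19} came from reductions to sequential or second-order solvers. The first parallel first-order method with this bound is that of \cite{JST19}.

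\medskip\noindent
{\bf Box-simplex objectives.} The proof in \cite{JST19} treats \eqref{eq:ot} as a game between a simplex and a box. Strongly convex regularizers on a box have large range \cite{ST18}, so it uses a regularizer of Sherman \cite{She17} which couples the two players. One must then verify area-convexity, analyze an extragradient method under that condition, and show that alternating minimization solves the proximal subproblems.

Cohen, Sidford and Tian \cite{CST21} simplified the outer analysis through relative Lipschitzness. The most streamlined proof we know is by Jambulapati and Tian \cite{JT23}, who cut the inner solver to a constant number of steps. It still needs the coupled regularizer and its convexity properties, an extragradient analysis that tolerates inexact steps, and an auxiliary sequence to pay for the inexactness.

Li et al.\ \cite{LCH23} take another route, through an entropy-regularized extragradient method; see also \cite{BL25}. They keep row sums exact, weight the dual coordinates by the column marginals, and clip the dual variables. All three ideas have counterparts below. Their proof tracks the dual trajectory and gives a last-iterate guarantee, at the price of extra logarithmic factors.

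\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Year}&\textbf{Author}&\textbf{Depth}&\textbf{Extragradient}&\textbf{Coupled reg.}&\textbf{Inner solver}\\
\hline\hline
2019&\cite{JST19}&$O(\epsilon^{-1}\log n\log\frac{\log n}{\epsilon})$&Yes&Yes&Yes\\\hline
2021&\cite{CST21}&$\tilde O(\epsilon^{-1})$&Yes&Yes&Yes\\\hline
2023&\cite{LCH23}&$O(\epsilon^{-1}\log n\log^{3/2}\frac n\epsilon)$&Yes&No&No\\\hline
2023&\cite{JT23}&$O(\epsilon^{-1}\log n)$&Yes&Yes&$O(1)$ steps\\\hline
2027&This paper&$O(\epsilon^{-1}\log n)$&No&No&No\\\hline
\end{tabular}
\caption{Parallel first-order methods for $\cmax=1$. In each row the work is $O(n^2)$ times the depth.}
\end{table}

\noindent
{\bf Proximal scaling.} Without the cap, our iteration is the IPOT method of Xie, Wang, Wang and Zha \cite{XWWZ18} with one inner step. They observed that one step suffices in practice, but their analysis needs accurate inner solutions. Chin and Schiffer \cite{CS26} identified this iteration with the Bregman Douglas--Rachford splitting of \cite{MXZ25}, and gave an optimality certificate but no rate. Hou and Toh \cite{HT26} proved linear convergence when the penalty parameter exceeds an instance-dependent threshold. Ma showed that the iterates can fail to converge from an infeasible start (see \cite[Remark 3.1]{HT26}). Further counterexamples and convergence theorems for the uncapped iteration appear in the preprint \cite{BDRS26}, of which we have seen only part.

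Lemma~\ref{lem:entropy} does not use the cap. It is a version of the usual three-point calculation for entropic proximal steps \cite{CT93}, and we claim no novelty for it. We know of no earlier use of the capped warm start or of Lemma~\ref{lem:cap} in this setting.

\section{Overview}

Section~\ref{sec:form} states the main theorem in the form used by \cite{JST19}, and Section~\ref{sec:notation} fixes notation and the cost model. Section~\ref{sec:main} gives the algorithm and its analysis.

\subsection{$\ell_1$-regression formulation}\label{sec:form}

Let $x$ and $d$ be the matrices $X$ and $C$ written as vectors. Define $A$ and $b$ by $Ax=(X\1,X^\top\1)$ and $b=(r,c)$. The main theorem of \cite{JST19} concerns the penalized problem
\begin{equation}\label{eq:reg}
\min_{x\in\Delta^{n^2}}\ d^\top x+2\cmax\|Ax-b\|_1 .
\end{equation}
It is tied to \eqref{eq:ot} by the rounding procedure of Section~\ref{sec:round}.

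\begin{theorem}[Rounding, after \cite{AWR17}]\label{thm:round}
Given $X\in\R^{n\times n}_{\ge0}$ with entries summing to $1$, Algorithm~\ref{alg:round} uses $O(1)$ depth and $O(n^2)$ work, and returns $\hat X\in\urc$ with
\[
\ip{C}{\hat X}\le\ip{C}{X}+\tfrac12\cmax\|Ax-b\|_1 .
\]
\end{theorem}

\begin{lemma}[Exact penalty, as in \cite{JST19}]\label{lem:pen}
Problem \eqref{eq:reg} has value $\opt$, and every $\epsilon$-approximate plan is an $\epsilon$-approximate minimizer of it.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:round}, the objective at any $x$ is at least the cost of some plan, and hence at least $\opt$. On $\urc$ the objective equals the cost.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
A deterministic algorithm with parallel depth $O(\cmax\log n/\epsilon)$ and total work $O(n^2\cmax\log n/\epsilon)$ returns a matrix that is both an $\epsilon$-approximate plan for \eqref{eq:ot} and an $\epsilon$-approximate minimizer of \eqref{eq:reg}.
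\end{theorem}

In \cite{JST19}, both bounds carry an additional factor $\log\gamma$, where $\gamma=\cmax\log n/\epsilon$.

\subsection{Notation}\label{sec:notation}

We write $\1$ for the all-ones vector, $\circ$ for the entrywise product, and $\ip{\cdot}{\cdot}$ for the entrywise inner product. Quotients, minima, exponentials and natural logarithms of vectors and matrices are taken entrywise.

As in \cite{JST19}, arithmetic is over the reals, and depth counts successive entrywise operations and matrix-vector products. If sums are instead charged as binary trees, the depth bounds there and here are both multiplied by $O(\log n)$.

\section{Main Algorithm}\label{sec:main}

In this section we divide $C$ and $\epsilon$ by $\cmax$, so that all costs lie in $[0,1]$. Every plan vanishes on the rows and columns whose marginal is zero. We delete these, and restore them as zeros in the output. Thus $r$ and $c$ are positive probability vectors, each with at most $n$ entries.

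Section~\ref{sec:frame} states the algorithm and its convergence guarantee, and deduces Theorem~\ref{thm:main}. Section~\ref{sec:analysis} proves the guarantee.

\subsection{Capped Scaling Framework}\label{sec:frame}

The state is a matrix $Y_t$ and a vector $w_t$, which serves as a guess for the next column scaling.

\begin{algorithm}[H]
\caption{$\bar X=\texttt{Capped-Scaling}(C,r,c,T)$: Proximal scaling with a capped warm start}
\label{alg:main}
\begin{algorithmic}
\STATE $Y_0\gets rc^\top$, \ $w_0\gets\1$.
\FOR{$t=0,\dots,T-1$}
\STATE $Q_t\gets Y_t\circ e^{-C}$.
\STATE $u_t\gets r/(Q_tw_t)$, \ $X_t\gets\diag(u_t)\,Q_t\diag(w_t)$.
\STATE $v_t\gets c/(Q_t^\top u_t)$, \ $Y_{t+1}\gets\diag(u_t)\,Q_t\diag(v_t)$.
\STATE $w_{t+1}\gets\min(v_t,\1)$.
\ENDFOR
\STATE \textbf{return} $\bar X=\frac1T\sum_{t=0}^{T-1}X_t$.
\end{algorithmic}
\end{algorithm}

All iterates have positive entries, and $w_t\le\1$. Directly from the updates,
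\begin{equation}\label{eq:inv}
X_t\1=r,\qquad Y_t^\top\1=c,\qquad X_t=Y_{t+1}\diag(w_t/v_t),\qquad X_t^\top\1=c\circ w_t/v_t .
\end{equation}

\begin{lemma}[Capped scaling convergence]\label{lem:conv}
For every $U\in\urc$ and every vector $y$ with entries in $[0,1]$, the output of Algorithm~\ref{alg:main} satisfies
\[
\ip{C}{\bar X-U}+\ip{y}{\bar X^\top\1-c}\le\frac{\log n+\frac12}{T}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $T=\lceil(\log n+\frac12)/\epsilon\rceil$. The output has row sums $r$, so $p=\bar X^\top\1$ is a probability vector. Let $y$ be the indicator of $\{j:p_j>c_j\}$. Then $\ip{y}{p-c}=\frac12\|p-c\|_1=\frac12\|A\bar x-b\|_1$. Taking $U$ to be an optimal plan in Lemma~\ref{lem:conv} gives
\[
\ip{C}{\bar X}+\tfrac12\|A\bar x-b\|_1\le\opt+\epsilon .
\]
By Theorem~\ref{thm:round}, rounding $\bar X$ yields an $\epsilon$-approximate plan $\hat X$. By Lemma~\ref{lem:pen}, it is also an $\epsilon$-approximate minimizer of \eqref{eq:reg}. Each iteration, including the update of a running sum of the $X_t$, takes $O(1)$ depth and $O(n^2)$ work. In the original units, $T=O(\cmax\log n/\epsilon)$.
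\end{proof}

\subsection{Convergence Analysis}\label{sec:analysis}

The first lemma shows that $\log v_t$ acts as a Lagrange multiplier for the column constraints.

\begin{lemma}[One scaling step]\label{lem:entropy}
For every $U\in\urc$ and $0\le t<T$,
\[
\ip{C}{X_t-U}+\ip{\log v_t}{c-X_t^\top\1}\le\ip{U}{\log(Y_{t+1}/Y_t)} .
\]
\end{lemma}
\begin{proof}
Drop the index $t$ and write $Y'=Y_{t+1}$. The matrix $L=\log(Y'/Y)$ has entries
\[
L_{ij}=\log u_i+\log v_j-C_{ij}.
\]
Since $U$ and $X$ have the same row sums, the terms $\log u_i$ cancel in $\ip{U-X}{L}$, and what remains is the left side of the claim. So it suffices to show $\ip{X}{L}\ge0$. By \eqref{eq:inv} and the inequality $\alpha\log(\alpha/\beta)\ge\alpha-\beta$ for $\alpha,\beta>0$,
\[
\ip{X}{L}=\sum_j\frac{w_j}{v_j}\sum_iY'_{ij}\log\frac{Y'_{ij}}{Y_{ij}}
\ \ge\ \sum_j\frac{w_j}{v_j}\sum_i\bigl(Y'_{ij}-Y_{ij}\bigr)
=\sum_j\frac{w_j}{v_j}(c_j-c_j)=0.\qedhere
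\]
\end{proof}

The second lemma lets us replace this moving multiplier by a fixed one, up to a telescoping error. It is the reason for the cap.

\begin{lemma}[One capped update]\label{lem:cap}
Let $y\in[0,1]$ and $\phi_y(s)=\frac12(y+\log s)^2$. For all scalars $w\in(0,1]$ and $v>0$,
\[
\phi_y(\min(v,1))-\phi_y(w)\le(y+\log v)\Bigl(1-\frac wv\Bigr).
\]
\end{lemma}
\begin{proof}
We have $\phi_y'(s)=(y+\log s)/s$ and $\phi_y''(s)=(1-y-\log s)/s^2$, so $\phi_y$ is convex on $(0,1]$. For $v\le1$, the claim is the tangent-line inequality $\phi_y(v)-\phi_y(w)\le\phi_y'(v)(v-w)$. As $v$ increases from $1$, the left side is constant, while both factors on the right are nonnegative and increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $\Psi_t=\sum_jc_j\,\phi_{y_j}\bigl((w_t)_j\bigr)\ge0$. Apply Lemma~\ref{lem:cap} in coordinate $j$, multiply by $c_j$, and sum over $j$. Since $X_t^\top\1=c\circ w_t/v_t$, this gives
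\[
\Psi_{t+1}-\Psi_t\le\ip{y+\log v_t}{c-X_t^\top\1}.
\]
Adding Lemma~\ref{lem:entropy} cancels the terms in $\log v_t$:
\[
\ip{C}{X_t-U}+\ip{y}{X_t^\top\1-c}\le\ip{U}{\log(Y_{t+1}/Y_t)}+\Psi_t-\Psi_{t+1}.
\]
Summing over $t$ and using $\Psi_T\ge0$,
\begin{equation}\label{eq:tel}
T\bigl(\ip{C}{\bar X-U}+\ip{y}{\bar X^\top\1-c}\bigr)\le\ip{U}{\log(Y_T/Y_0)}+\Psi_0 .
\end{equation}
Since $(Y_T)_{ij}\le c_j$ and $(Y_0)_{ij}=r_ic_j$, the first term on the right is at most $\sum_ir_i\log(1/r_i)\le\log n$. The second is $\Psi_0=\frac12\sum_jc_jy_j^2\le\frac12$.
\end{proof}

\noindent
{\it Remark.} The usual loss of a power of $n$ on the box does not occur, because $\Psi$ weights coordinate $j$ by $c_j$ and these weights sum to $1$. Sherman's regularizer weights it by the current marginal instead, which is what couples the two players. Here the column step resets the marginal to $c$ in every iteration, and fixed weights suffice.

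\medskip\noindent
{\it Remark.} The method also certifies its answer, using the dual potentials of \cite{CS26}. Put $f=\frac1T(\log r+\sum_t\log u_t)$ and $g=\frac1T\sum_t\log v_t$. Then $f_i+g_j-C_{ij}=\frac1T\log((Y_T)_{ij}/c_j)\le0$, so $r^\top f+c^\top g\le\opt$. Substituting the same identity into \eqref{eq:tel}, with $T$ and $y$ as in the proof of Theorem~\ref{thm:main}, gives $\ip{C}{\hat X}\le r^\top f+c^\top g+\epsilon$.

\section{Rounding to $\urc$}\label{sec:round}

The following procedure is due to Altschuler, Weed and Rigollet \cite{AWR17}. It removes surplus mass and fills the resulting deficits with a rank-one matrix. Appendix~\ref{app:round} checks that it satisfies Theorem~\ref{thm:round}.

\begin{algorithm}[H]
\caption{$\hat X=\texttt{Rounding}(X,r,c)$: Restoring both marginals}
\label{alg:round}
\begin{algorithmic}
\STATE Obtain $X'$ from $X$ by scaling each row $i$ whose sum exceeds $r_i$ down to sum $r_i$.
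\STATE Obtain $X''$ from $X'$ by scaling each column $j$ whose sum exceeds $c_j$ down to sum $c_j$.
\STATE $e_r\gets r-X''\1$, \ $e_c\gets c-(X'')^\top\1$, \ $E\gets1-\1^\top X''\1$.
\STATE \textbf{return} $\hat X=X''+e_re_c^\top/E$, or $\hat X=X''$ if $E=0$.
\end{algorithmic}
\end{algorithm}

\appendix
\section{Missing proof from Section~\ref{sec:round}}\label{app:round}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Entrywise, $0\le X''\le X'\le X$. The row sums of $X''$ are therefore at most $r$, and its column sums are at most $c$. So $e_r$ and $e_c$ are nonnegative, and each sums to $E$. If $E=0$ they vanish. Otherwise $e_re_c^\top/E$ has row sums $e_r$, column sums $e_c$ and total mass $E$. In both cases $\hat X\in\urc$, and since $C\ge0$,
\[
\ip{C}{\hat X}\le\ip{C}{X}+\cmax E .
\]
Now $E$ is the mass removed by the two scalings. Writing $s_+=\max(s,0)$ and using $X'\le X$,
\[
E\le\sum_i\bigl((X\1)_i-r_i\bigr)_++\sum_j\bigl((X^\top\1)_j-c_j\bigr)_+=\tfrac12\|Ax-b\|_1 .
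\]
The equality holds because $X\1-r$ and $X^\top\1-c$ each sum to zero. Finally, the procedure consists of a constant number of entrywise operations and matrix-vector products.
\end{proof}

\end{document}
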